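# A Short Proof of the Complexity Bound for Lifted Relational Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kalman filter tracks the hidden state of a linear Gaussian system at a cost per timestep that is cubic in the number of variables. Choi, Guzman-Rivera and Amir showed that linear time suffices for Relational Gaussian Models with few atoms (groups of variables). In these models a potential is shared by all pairs from two atoms, or links each variable to its own successor. Their proof integrates out one variable at a time and treats variances and covariances in separate lemmas. We give a proof that rests on one step: adding up the equations of a linear system over each atom. Assume that the model is normalizable, its variables have bounded dimension, and the partitions into atoms are given. Then a timestep with $N$ variables, $k$ atoms at prediction and $m$ observations takes $O(N+k^3+m)$ arithmetic operations. This implies the original bound, whose prediction term is $O(Nk^2)$.

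## 1 Introduction

Large dynamic systems often contain many objects that obey the same laws, such as the houses in a market. The Kalman filter [Kalman, 1960] does not exploit this repetition. The Lifted Relational Kalman Filter (LRKF) of [Choi *et al.*, 2011] does, even when every object has its own observed value. Their main result (their Theorem 5) bounds the cost of $T$ exact filtering steps by

$$O\big(T\,(Nk^2+\ell q)\big). \tag{1}$$

Here $N$ is the number of variables, $k$ and $\ell$ bound the number of atoms at a prediction and at an update, and $q$ bounds the number of observations associated with one atom in a timestep.

The difficulty is to keep the belief compact when the previous state is integrated out. The original proof eliminates single variables and regroups the resulting terms into pairwise potentials. Two further lemmas show that individual observations preserve equal variances and equal covariances.

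We replace these arguments by one calculation. Multiplying Gaussian potentials adds their precision matrices, and marginalizing deletes rows and columns of the covariance matrix. So the only real task is matrix inversion. Adding the equations of $Jx=h$ over each atom reduces it to a system of order $O(k)$. This is the classical derivation of the Woodbury formula (see [Hager, 1989]), and we give it in full.

We keep the original setting: potentials shared across atoms, bounded dimensions, normalizable beliefs, unit-cost arithmetic, and no charge for finding the partitions. We also keep the loop of LRKF and the distributions it computes, and change only how the prediction integral is evaluated. The proof improves $Nk^2$ to $N+k^3$. It also shows that individual control values do not force an atom to split, as conjectured in footnote 6 of [Choi *et al.*, 2011].

Section 2 fixes the model. Section 3 derives the filter, and Section 4 counts its operations. Section 5 works through an example, Section 6 compares the proof with earlier arguments, and Section 7 concludes.

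## 2 Model and Problem Definitions

We restate the setting of [Choi *et al.*, 2011] in vector notation.

### 2.1 Relational Gaussian Models (RGMs)

The $N$ state variables $x_a$ are partitioned into **atoms** $A_1,\dots,A_k$ of sizes $n_i\ge1$. Variable $x_a$ has a control-input $u_a$ and a successor $x'_a$. States, controls and observations may be vectors of bounded dimension. Atoms that are coupled object by object, such as positions and velocities, are stacked into one vector-valued atom.

Write $\|v\|_Q^2=v^\top Qv$, where $Q$ is the inverse of a noise covariance. There are three kinds of potentials.

A **Relational Transition Model (RTM)** from $A_i$ to $A_j$ is

$$\prod_{(a,b)}\exp\big(-\tfrac12\|x'_b-B_Xx_a-B_Uu_a\|_Q^2\big).$$

A **Relational Pairwise Model (RPM)** between $A_i$ and $A_j$ is

$$\prod_{(a,b)}\exp\big(-\tfrac12\|x_a-Rx_b\|_Q^2\big).$$

In both, $(a,b)$ ranges over $A_i\times A_j$. If $i=j$, the range may be restricted to $a=b$ or to $a\ne b$. Each ordered pair of atoms carries a bounded number of these models, each with its own coefficients. These properties persist when atoms are subdivided.¹

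A **Relational Observation Model (ROM)** with value $o$ and *type* $(H,Q)$ is

$$\exp\big(-\tfrac12\|o-Hx_a\|_Q^2\big).$$

¹ This covers Equations (2)–(13) of [Choi *et al.*, 2011]. Their Section 6 also envisions potentials on partly overlapping indices, their Equation (17). Those lie outside their prediction equation and its analysis, and outside ours.

### 2.2 A Relational Filtering Problem

The prior $p_0$ is a product of RPMs and factors $\exp(-\frac12\|x_a-\mu_a\|_{Q_i}^2)$ for $a\in A_i$. The $\mu_a$ are arbitrary, and $Q_i$ may be zero. Let $\Phi_t$ be the product of the RTMs and of any RPMs imposed at timestep $t$. The task is to compute

$$p_t^-(x')\propto\int p_{t-1}(x)\,\Phi_t(x,x')\,dx,\qquad p_t\propto p_t^-\cdot(\text{ROMs of timestep }t). \tag{2}$$

We assume that $p_{t-1}\Phi_t$ has a finite integral over $(x,x')$, since otherwise $p_t^-$ is undefined.

We use two standard facts.

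* **(G1)** For symmetric $J$, the function $\exp(-\frac12x^\top Jx+h^\top x)$ is integrable exactly when $J$ is positive definite. It is then proportional to the Gaussian density with covariance $J^{-1}$ and mean $J^{-1}h$.
* **(G2)** A marginal of a Gaussian is Gaussian. Its mean and covariance are obtained by deleting the other coordinates.

### 2.3 Input and Observation Association

LRKF refines the partition twice per timestep. **Split** refines it according to the control-inputs; any refinement will do for our proof. **Split_Obs** refines it so that variables in one atom receive the same number of observations of each type. The observed values may all differ. As in the original analysis, the cost of finding these partitions is not counted.

An observation is attached either to one variable (*direct*) or to a whole atom output by Split_Obs (*indirect*). An observation with any other scope is listed once for each atom or variable in that scope. Distinct readings count separately, since an exact filter must read each of them. With $\ell$ atoms and at most $q$ observations associated with each, a timestep has $m\le\ell q$ observations.

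## 3 Lifted Relational Kalman Filter

Throughout, $a\in A_i$, $b\in A_j$, and $s_i=\sum_{a\in A_i}x_a$. Call a matrix $J$ **lifted** if its blocks are

$$J_{ab}=\delta_{ab}D_i+C_{ij}, \tag{3}$$

with each $D_i$ and $C=(C_{ij})$ symmetric. The corresponding quadratic form is

$$x^\top Jx=\sum_i\sum_{a\in A_i}x_a^\top D_ix_a+s^\top Cs.$$

Call a function lifted if it is proportional to $\exp(-\frac12x^\top Jx+h^\top x)$ with $J$ lifted. *No condition is placed on $h$.* We store such a function as $(D,C,h)$. Products of lifted functions are lifted, because their coefficients add. A lifted function stays lifted when atoms are split, because each part inherits the blocks of its parent.²

² This is the relational representation of [Choi *et al.*, 2011] with the squares expanded. To restore one RPM per pair of atoms, use $2x_a^\top C_{ij}x_b=\|x_a+C_{ij}x_b\|^2-\|x_a\|^2-\|C_{ij}x_b\|^2$. The remaining one-variable factors are exponentials of quadratics, as in their footnote 3, and need not be separately normalizable.

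### 3.1 Lifted Inversion

In the first lemma, $D_a$ may depend on the individual variable.

**Lemma 1** *Let $J$ be invertible, with blocks $J_{ab}=\delta_{ab}D_a+C_{ij}$ and every $D_a$ invertible. Let $W$ be block diagonal with blocks $W_i=\sum_{a\in A_i}D_a^{-1}$. Then $K=C(I+WC)^{-1}$ exists, and*

$$(J^{-1})_{ab}=\delta_{ab}D_a^{-1}-D_a^{-1}K_{ij}D_b^{-1}. \tag{4}$$

*Computing $K$, and $J^{-1}h$ for a given $h$, takes $O(N+k^3)$ operations.*

**Proof** Row $a$ of $Jx=h$ says

$$x_a=D_a^{-1}\big(h_a-(Cs)_i\big). \tag{5}$$

Adding these equations over each atom gives

$$(I+WC)\,s=g,\qquad\text{where } g_i=\sum_{a\in A_i}D_a^{-1}h_a.$$

Every $g$ arises from some $h$, and every $h$ has a solution $x$. So the square matrix $I+WC$ is onto, hence invertible. Thus $Cs=Kg$, and substituting this in (5) gives (4). One pass over the variables forms $W$ and $g$, finding $K$ costs $O(k^3)$, and a second pass evaluates (5). ∎

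**Lemma 2** *If $J$ is lifted and positive definite, then $J^{-1}$ is lifted, with positive definite $D$-blocks. Its blocks and $J^{-1}h$ can be computed in $O(N+k^3)$ operations.*

**Proof** If $n_i\ge2$, let $x$ equal $v\neq0$ and $-v$ at two members of $A_i$, and zero elsewhere. Then $0<x^\top Jx=2v^\top D_iv$. If $n_i=1$, only $D_i+C_{ii}$ matters, so we may take $D_i=I$. Hence every $D_i$ is positive definite. Apply Lemma 1 with $D_a=D_i$; then (4) has the form (3). ∎

### 3.2 Lifted Prediction

Suppose that $p_{t-1}$ is lifted. Treat $z_a=(x_a,x'_a)$ as one variable of atom $A_i$, and let $s_i$ now be the sum of the $z_a$.

We first check that $\Phi_t$ is lifted. Each factor of an RTM or RPM is $\exp(-\frac12\|y_a+Gz_b\|_Q^2)$, where $y_a=Fz_a+Lu_a$ and $F,G,L$ do not depend on $(a,b)$. Expanding the square,

$$\sum_{a\in A_i}\sum_{b\in A_j}\|y_a+Gz_b\|_Q^2
=n_j\sum_{a\in A_i}\|y_a\|_Q^2+n_i\sum_{b\in A_j}\|Gz_b\|_Q^2+2\Big(Fs_i+L\sum_{a\in A_i}u_a\Big)^{\!\top}QGs_j. \tag{6}$$

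The quadratic parts of the three terms contribute to $D_i$, $D_j$ and $C$, respectively. The controls enter only $h$ and a constant. The sum over $a=b$ is $\sum_a\|(F+G)z_a+Lu_a\|_Q^2$, which contributes only to $D_i$ and $h$. The sum over $a\ne b$ is the difference of these two sums. So $\Phi_t$ is lifted, and for the same reason so is $p_0$.

Prediction now has four steps.

1. **Multiply.** Form the lifted function $p_{t-1}\Phi_t$, with coefficients $J$ and $h$. By (G1), $J$ is positive definite.
2. **Invert.** Lemma 2 gives the mean $J^{-1}h$ and the lifted covariance $J^{-1}$.
3. **Delete.** Keep only the $x'$ coordinates of each block. By (G2), this gives the mean $\mu$ and covariance $\Sigma$ of $p_t^-$. The matrix $\Sigma$ is still lifted and positive definite.
4. **Invert.** Lemma 2 gives $\Sigma^{-1}$ and $\Sigma^{-1}\mu$, the coefficients of $p_t^-$ as a lifted function.

### 3.3 Lifted Update with Individual Observations

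Start from the coefficients of $p_t^-$, with $D_a=D_i$. Multiplying by an ROM on $x_a$ performs

$$D_a\leftarrow D_a+H^\top QH,\qquad h_a\leftarrow h_a+H^\top Qo. \tag{7}$$

The value $o$ enters only $h$. Variables in one atom of Split_Obs receive the same types equally often, so they end with the same $D_a$. Hence $p_t$ is lifted for the refined partition.

The table $C$ is unchanged, and we leave it indexed by the $k$ atoms of the prediction. Equation (7) adds positive semidefinite terms, so every $D_a$ and the full precision matrix remain positive definite. Lemma 1 therefore applies with those $k$ atoms. It gives all posterior means, and any posterior covariance by (4).

## 4 Algorithms and Computational Complexity

Figure 1 shows the loop of [Choi *et al.*, 2011] with the steps of Section 3.

```
PROCEDURE LRKF
  1. Expand the prior into (D, C, h).
  2. For t = 1 to T
     (a) Split: each part inherits its blocks, RTMs and RPMs.
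     (b) Lifted Predict: multiply, invert, delete, invert.    (§3.2)
     (c) Split_Obs: refine the atoms, leaving C as it is.
     (d) Lifted Update: apply Equation (7).                   (§3.3)
  3. Return the atoms and (D, C, h).
```

Figure 1: LRKF on the coefficients $(D,C,h)$.

**Lemma 3** *Steps (a) and (b) take $O(N+k^3)$ operations, where $k$ is the number of atoms output by Split.*

**Proof** Copying blocks and models to the parts costs $O(N+k^2)$, and summing the controls over the atoms costs $O(N)$. By (6), each of the $O(k^2)$ models changes $O(1)$ blocks of $D$ and $C$. On at most two atoms, it also adds to $h_a$ an affine function of $u_a$ that is common to the atom. We total these functions per atom and then evaluate once per variable, at cost $O(N+k^2)$. Deletion costs $O(N+k^2)$, and the two inversions cost $O(N+k^3)$. ∎

**Lemma 4** *With $m$ observations, step (d) takes $O(N+m)$ operations.*

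**Proof** A direct observation costs $O(1)$. For indirect observations, total the increments (7) per atom and apply the totals in one pass over the variables. ∎

**Theorem 5** *Consider an RGM as in Section 2, with bounded dimensions, integrable products in (2) and given partitions. At every timestep, let Split output at most $k$ atoms, and let Split_Obs output at most $\ell$ atoms with at most $q$ observations each. Then LRKF, implemented as in Figure 1, computes the exact posteriors $p_1,\dots,p_T$ in*

$$O\big(T\,(N+k^3+\ell q)\big)\ \subseteq\ O\big(T\,(Nk^2+\ell q)\big)$$

*arithmetic operations. Within the same bound it provides all posterior means and constant-time access to each covariance.*

**Proof** By Section 3 and induction on $t$, the stored coefficients represent $p_t$ exactly. Expanding the prior costs $O(N+k^2)$, as in Lemma 3. Each timestep costs $O(N+k^3+\ell q)$ by Lemmas 3 and 4, and its moments cost $O(N+k^3)$ by Lemma 1. Finally, $1\le k\le N$ gives $N+k^3\le2Nk^2$. ∎

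This proves (1). The same argument gives three further facts.

**Individual control-inputs.** We never assumed that $u_a$ is constant on an atom. So variables of one atom, which share their RTM coefficients, have equal variances after prediction whatever their control values. Split need not separate them. This is the conjecture mentioned in the introduction.

**Large stacks.** Bound (1) also holds when an unbounded number of atoms are stacked, provided that Split subdivides stacked atoms together. Count $N$ and $k$ before stacking, so that $C$ still has order $O(k)$. A stack of $r\le k$ atoms needs $O(r^3)$ operations per object in each pass, or $O(k^2)$ per variable. Each of the $O(k^2)$ models can be expanded in $O(N)$ operations. A timestep thus costs $O(Nk^2+m)$.

**Transitions given as regressions.** One may instead specify $x'_b=B_jx_b+L_ju_b+w_j+\text{noise}$ for $b\in A_j$. Here $w_j$ is an affine function of the atom sums of $x$, and the noises are independent with precision $Q_j$. With $y_b=x'_b-B_jx_b-L_ju_b$, replace (6) by

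$$\sum_{b}\|y_b-w_j\|_{Q_j}^2=\sum_b\|y_b\|_{Q_j}^2-2w_j^\top Q_j\sum_by_b+n_j\|w_j\|_{Q_j}^2.$$

This is again of lifted form and costs $O(n_j+k^2)$ per atom to expand, so Theorem 5 is unchanged.

## 5 Application to a Housing Market

The following example can be checked by hand. Let each of $n$ house values be the sum of a common market term and a private term, all independent standard Gaussians. Let $x'_a=x_a+u_a+\text{noise}$, with unit noise variance. The predicted covariance is lifted, with one atom and $(D,C)=(2,1)$. By (4), the predicted precision has

$$(D,C)=\Big(\frac12,\ -\frac1{2(n+2)}\Big).$$

Now observe the prices of $m$ different houses, again with unit noise variance. By (7), $D_a=3/2$ for these houses and $D_a=1/2$ for the rest. In Lemma 1, $W=2n-4m/3$ and $K=-3/(4(m+3))$. The posterior variances are therefore

$$\frac23+\frac1{3(m+3)}\quad\text{(observed)},\qquad 2+\frac3{m+3}\quad\text{(unobserved)}.$$

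As a check, each price measures the market term with noise variance $3$. The market term then has posterior variance $3/(m+3)$, and an unobserved house adds an independent variance of $2$.

## 6 Related Work

The model, the algorithm and bound (1) are due to [Choi *et al.*, 2011]. So is the idea of letting means differ while covariances stay shared. Theirs is the only proof of (1) that we know. We use none of its lemmas. Our Lemmas 1 and 2 and Equation (6) replace the integration in their Appendix A. The separate arguments for variances and covariances become unnecessary, because data enter only $h$. [Choi *et al.*, 2015] add parameter learning and regrouping, and [Ahmadi *et al.*, 2011] approach Kalman filtering through lifted message passing.

The tools we use are classical. Equation (4) is a case of the Woodbury formula; see [Henderson and Searle, 1981] and [Hager, 1989] for derivations and history. Adding precisions at the update is the information form of the Kalman filter [Anderson and Moore, 1979]. Our contribution is the reduction of the whole theorem to this one calculation.

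Matrices of the form (3) are also well studied. [Archakov and Hansen, 2020] bring them to a canonical form by an orthogonal change of basis. Their Corollary 1 includes the scalar case of the closure statement in our Lemma 2. [Hartwig and Möller, 2020] develop lifted matrix operations for Gaussian Bayesian networks, and [Hartwig *et al.*, 2021] extend that work to overlapping logical variables.

Such results suggest another route to (1): show that lifted matrices are closed under every operation in the Kalman recursion, and bound the cost of each. Our proof needs less, since it constructs no basis and never multiplies two lifted matrices. Lemma 1 also allows the $D_a$ to differ, so posterior moments come from a system of order $O(k)$. A canonical form of the posterior would involve a matrix of order $\ell$, whose inversion at the last timestep can exceed (1).

The closest filtering result outside the relational literature is [Arabneydi and Aghdam, 2021]. For a population with identically distributed noises, they derive one filter for a weighted average and another for deviations from it. Their derivation uses a gauge transformation and orthogonality of innovations, and keeps the population structure fixed. Our argument needs no independence or orthogonality relations, and it allows atoms to split over time.

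## 7 Conclusion and Future Work

The complexity theorem for LRKF follows from adding up the rows of a linear system over each atom. Prediction uses this step twice, and the update only adds coefficients. For the models of Section 2, the proof gives $O(N+k^3+m)$ operations per timestep and allows individual control values.

The number of atoms can still grow when variables are observed unequally often, and our bound, like the original, then deteriorates. It remains to determine which potentials with partly overlapping indices admit an equally short treatment.

## References

[Ahmadi *et al.*, 2011] Babak Ahmadi, Kristian Kersting, and Scott Sanner. Multi-evidence lifted message passing, with application to PageRank and the Kalman filter. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2011.

[Anderson and Moore, 1979] Brian D. O. Anderson and John B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

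[Arabneydi and Aghdam, 2021] Jalal Arabneydi and Amir G. Aghdam. Deep structured teams in arbitrary-size linear networks: Decentralized estimation, optimal control and separation principle. arXiv:2110.12217, 2021.

[Archakov and Hansen, 2020] Ilya Archakov and Peter Reinhard Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. arXiv:2012.02698, 2020.

[Choi *et al.*, 2011] Jaesik Choi, Abner Guzman-Rivera, and Eyal Amir. Lifted relational Kalman filtering. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2011.

[Choi *et al.*, 2015] Jaesik Choi, Eyal Amir, Tianfang Xu, and Albert J. Valocchi. Learning relational Kalman filtering. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2015.

[Hager, 1989] William W. Hager. Updating the inverse of a matrix. *SIAM Review*, 31(2):221–239, 1989.

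[Hartwig and Möller, 2020] Mattis Hartwig and Ralf Möller. Lifted query answering in Gaussian Bayesian networks. In *Proceedings of the International Conference on Probabilistic Graphical Models*, PMLR 138:233–244, 2020.

[Hartwig *et al.*, 2021] Mattis Hartwig, Tanya Braun, and Ralf Möller. Handling overlaps when lifting Gaussian Bayesian networks. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2021.

[Henderson and Searle, 1981] H. V. Henderson and S. R. Searle. On deriving the inverse of a sum of matrices. *SIAM Review*, 23(1):53–60, 1981.

[Kalman, 1960] Rudolf E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82:35–45, 1960.
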